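# Discrete minimax estimation without trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one short, elementary proof of the two theorems of Devroye and Reddad on the $L_1$ minimax rates for non-increasing and for non-increasing convex densities on $\{1,\dots,k\}$. A single fixed partition supplies both a linear estimator and a matching lower bound. The same proof covers $\ell$-monotone densities for every $\ell$, which confirms their conjecture.

**MSC:** 62G07, 62C20.

**Keywords:** density estimation, minimax theory, discrete distribution, monotone density, convex density, projection estimator.

## 1. Introduction

In *density estimation*, one observes independent draws from an unknown distribution and tries to reconstruct its density, knowing only a class to which it belongs. The classes considered here are *nonparametric*, and are described by a shape constraint such as monotonicity or convexity. The difficulty of a class is measured by its *minimax rate*, the smallest expected error that an estimate can guarantee for all members of the class at once.

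Estimation under shape constraints goes back to Grenander [13], and Birgé [4, 5] found the $L_1$ minimax rate for bounded non-increasing densities on an interval. Discrete monotone densities were studied by Jankowski and Wellner [14], and discrete multiply monotone densities by Lefèvre and Loisel [16] and Giguelay [12]. For continuous convex or multiply monotone densities, $L_1$ bounds based on Vapnik–Chervonenkis (VC) theory appear in [1, 3, 7]. The books [10, 17] give general background.

For non-increasing densities, a *histogram* is enough. Birgé [5] showed that its bins can be fixed in advance, with geometrically growing lengths, and Daskalakis, Diakonikolas, Servedio, Valiant, and Valiant [8, Theorem 5] worked out the discrete version. Devroye and Reddad [11] determined the minimax rates for both non-increasing and non-increasing convex densities on $\{1,\dots,k\}$, over the whole range of $k$. Their upper bounds build a tree from the unknown density, count its leaves through a nonlinear recurrence, and then apply the minimum distance estimate and a VC inequality. Their lower bounds apply Assouad's lemma to four hypercubes of densities, one for small $k$ and one for large $k$ in each class. They also conjectured the rate for $\ell$-monotone densities.

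In this work, we obtain both theorems and the conjecture from one estimator and one hypercube. The estimator is the least-squares piecewise-polynomial fit to the empirical frequencies on a Birgé-type partition. Summation by parts bounds its bias and a variance computation bounds its random error, so that trees, minimum distance estimates, and VC theory are not needed. The hypercube adds small bumps, placed on the same partition, to the density proportional to $1/(m+x)$. The differences of this density have a closed form, and one inequality then verifies every shape constraint in every range of $k$. No outside result is assumed.

Several of the ingredients are old. In the non-increasing case our estimator is Birgé's histogram, and the simplification there is in the lower bound. Projection estimators are due to Čencov [6], and linear approximation of multiply monotone functions has been studied in approximation theory; see Konovalov [15]. Perturbation by bumps is a textbook method [10, 17]. Our base density is a smooth version of those in [4, 11], which spread their mass evenly over geometrically growing intervals.

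## 2. Preliminaries and summary

Write $[k]=\{1,\dots,k\}$. A *density* on $[k]$ is a non-negative function with sum one. For functions on a discrete set, $\|\cdot\|_p$ is the $L_p$-norm for counting measure, and
$$\mathrm{TV}(f,g)=\|f-g\|_1/2 .$$
An *estimate* $\hat f_n$ is a real function on $[k]$ computed, possibly with randomization, from independent samples $X_1,\dots,X_n$ with density $f$. The *minimax rate* of a class $\mathcal F$ is
$$\mathcal R_n(\mathcal F)=\inf_{\hat f_n}\,\sup_{f\in\mathcal F}\,\mathbf E\{\mathrm{TV}(\hat f_n,f)\}.$$

Let $Df(x)=f(x)-f(x+1)$, so that $D^jf(x)$ depends only on $f(x),\dots,f(x+j)$. For an integer $\ell\ge1$, the class $\mathcal F_{k,\ell}$ of *$\ell$-monotone* densities consists of the densities $f$ on $[k]$ for which
$$D^jf(x)\ge0,\qquad\text{for all } 0\le j\le\ell \text{ and } 1\le x\le k-j.$$
Thus $\mathcal F_{k,1}$ is the class of non-increasing densities, and $\mathcal F_{k,2}$ is the class of non-increasing convex densities.

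**Theorem 2.1.** *Let $\ell\ge1$, $\alpha=\ell+1$, $N=n^{1/(2\ell+1)}$, and*
$$
\rho=\begin{cases}
\sqrt{k/n} & \text{if } 2\le k<\alpha N,\\[4pt]
\left(\dfrac{\log_\alpha(k/N)}{n}\right)^{\ell/(2\ell+1)} & \text{if } \alpha N\le k<N\alpha^n,\\[8pt]
1 & \text{if } N\alpha^n\le k.
\end{cases}
$$
*There is a constant $C\ge1$, depending only on $\ell$, such that for all $n\ge1$ and $k\ge2$,*
$$\frac1C\le\frac{\mathcal R_n(\mathcal F_{k,\ell})}{\rho}\le C.$$

The case $\ell=1$ has $\alpha=2$, $N=n^{1/3}$, and exponent $1/3$. The case $\ell=2$ has $\alpha=3$, $N=n^{1/5}$, and exponent $2/5$. These are exactly the two main theorems of [11], where they are stated for sufficiently large $n$. The cases $\ell\ge3$ give the conjecture made there.

We write $A\lesssim B$, or $B\gtrsim A$, if $A\le cB$ for a constant $c$ depending only on $\ell$. We write $A\asymp B$ if $A\lesssim B\lesssim A$. For real $m\ge2$, define
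$$w(x)=\frac{m}{m+x},\qquad d=\sum_{x=1}^k w(x).$$
We will prove that, for every such $m$,
$$\min\Bigl\{m^{-\ell},\sqrt{d/n}\Bigr\}\;\lesssim\;\mathcal R_n(\mathcal F_{k,\ell})\;\lesssim\; m^{-\ell}+\sqrt{d/n}. \tag{1}$$
The three ranges of $k$ enter only when $m$ is chosen to balance the two terms.

## 3. $\ell$-monotone densities

This section sets up the partition and proves the upper bound of Theorem 2.1. The lower bound is in Appendix A.

### 3.1. A geometric partition

Cut the positive integers, from left to right, into intervals $I_1,I_2,\dots$ by the following rule: *the interval that starts at $a$ has $\lceil a/m\rceil$ points.* Let $r$ be the number of these intervals contained in $[k]$. Since $m\ge2$, we have $I_1=\{1\}$ and $I_2=\{2\}$, so $r\ge2$.

If $I_i$ starts at $a$ and has $h=\lceil a/m\rceil$ points, then each $x\in I_i$ satisfies
$$mh\le m+a\le m+x\le m+mh+h-1\le 2mh,$$
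where the last step is $(m-1)(h-1)\ge0$. In other words,
$$\frac1{2|I_i|}\le w(x)\le\frac1{|I_i|},\qquad\text{for } x\in I_i. \tag{2}$$
The sum of $w$ over each interval therefore lies between $1/2$ and $1$, and so
$$r/2\le d\le r+1. \tag{3}$$

One choice of $m$ will serve for both bounds.

**Lemma 3.1.** *Let $m=3\rho^{-1/\ell}$. Then $m\ge2$. Moreover, $d\asymp n\rho^2$ in the first two ranges of Theorem 2.1, and $d\gtrsim n\rho^2$ in the third.*

*Proof.* In every range, $\rho^2\le\alpha\le2^\ell$, so $m\ge3/\sqrt2>2$. Since $w$ decreases and $w(x-1)\le2w(x)$ for $x\ge1$,
$$d\asymp\int_0^k w(t)\,dt=m\log(1+k/m).$$

In the first range, $(k/m)^{2\ell}=k^{2\ell+1}/(9^\ell n)\lesssim1$. Hence $d\asymp k=n\rho^2$.

In the second range, let $L=\log_\alpha(k/N)\ge1$. Then $k/m=\alpha^LL^{1/(2\ell+1)}/3$ lies between $2^L/3$ and $\alpha^{2L}$. Hence $d\asymp mL=3n\rho^2$.

In the third range, $m=3$ and $k\ge2^n$. Hence $d\gtrsim n=n\rho^2$. ∎

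### 3.2. A projection estimator

Call the non-empty sets $I_i\cap[k]$ *bins*. By (3), there are at most $r+1\le3r/2\le3d$ bins. Let $P$ be the orthogonal projection of $\mathbb R^{[k]}$ onto the space of functions that agree, on each bin, with a polynomial of degree less than $\ell$. Thus $P$ performs a separate least-squares fit on each bin. Our estimate is
$$\hat f_n=P\mu_n,\qquad\text{where }\ \mu_n(x)=\frac1n\sum_{i=1}^n\mathbf 1\{X_i=x\}.$$
Fix $f\in\mathcal F_{k,\ell}$. We bound the bias first, and then the random error.

**Proposition 3.2.** $\ \|Pf-f\|_1\le\ell!\,(2/m)^\ell$.

*Proof.* On a bin with at most $\ell$ points, $Pf=f$. In particular, we may assume that $k>\ell$. Let $M_j=\sum_{x=1}^{k-j}x^jD^jf(x)$. For $1\le j\le\ell$, summation by parts and $D^{j-1}f\ge0$ give
$$M_j=\sum_{x=1}^{k-j}\bigl(x^j-(x-1)^j\bigr)D^{j-1}f(x)-(k-j)^jD^{j-1}f(k-j+1)\le jM_{j-1}.$$
Since $M_0=1$, we get
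$$\sum_{x=1}^{k-\ell}x^\ell D^\ell f(x)\le\ell!. \tag{4}$$

Let $J=\{a,\dots,b\}$ be a bin with more than $\ell$ points. Then $2\le|J|\le\lceil a/m\rceil$, so $|J|\le2a/m$. Let $p$ be the polynomial of degree less than $\ell$ that agrees with $f$ at $a,\dots,a+\ell-1$, and let $g=f-p$, regarded as a function on $J$. For $j<\ell$, the function $D^jg$ on $\{a,\dots,b-j\}$ vanishes at $a$, so by telescoping,
$$\|D^jg\|_\infty\le\|D^{j+1}g\|_1\le|J|\,\|D^{j+1}g\|_\infty .$$
It follows that $\|g\|_\infty\le|J|^{\ell-1}\|D^\ell g\|_1$, and here $D^\ell g=D^\ell f\ge0$. By the Cauchy–Schwarz inequality, and because $Pf$ fits $f$ on $J$ at least as well as $p$ does in $L_2$,
$$\sum_{x\in J}|Pf(x)-f(x)|\le|J|^{1/2}\|g\|_2\le|J|^\ell\sum_{x=a}^{b-\ell}D^\ell f(x)\le\Bigl(\frac2m\Bigr)^{\ell}\sum_{x=a}^{b-\ell}x^\ell D^\ell f(x).$$
Sum over these bins and apply (4). ∎

**Proposition 3.3.** $\ \mathbf E\|\hat f_n-Pf\|_1\le\sqrt{6\ell d/n}$.

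*Proof.* Let $J$ be a bin, with first point $a_J$. Take an orthonormal basis for the polynomials of degree less than $\ell$ on $J$, and extend its members by zero outside $J$. It has at most $\ell$ members. The coefficient of $\hat f_n-Pf$ along a member $\varphi$ is $\frac1n\sum_i\varphi(X_i)-\mathbf E\varphi(X_1)$, whose second moment is at most
$$\frac1n\sum_{x\in J}f(x)\varphi(x)^2\le\frac{f(a_J)}n .$$
By the Cauchy–Schwarz inequality,
$$\mathbf E\sum_{x\in J}|\hat f_n(x)-Pf(x)|\le\sqrt{\ell\,|J|\,f(a_J)/n}. \tag{5}$$
Since $|J|\le a_J$, each $x\in J$ has $\lceil x/2\rceil\le a_J$. As $f$ is non-increasing,
$$\sum_J|J|\,f(a_J)\le\sum_{x=1}^kf(\lceil x/2\rceil)\le2.$$
Now sum (5) over the at most $3d$ bins, and use the Cauchy–Schwarz inequality again. ∎

*Proof of the upper bound in Theorem 2.1.* Propositions 3.2 and 3.3 give the upper bound in (1). In the first two ranges, the choice of $m$ in Lemma 3.1 makes both of its terms $\lesssim\rho$. In the third range, any fixed density is an estimate with error at most $1=\rho$. ∎

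**Remark 3.4.** For $\ell\ge2$, the estimate $\hat f_n$ can take negative values. Replacing it with an $L_1$-nearest member of the compact set $\mathcal F_{k,\ell}$ at most doubles its error, by the triangle inequality. So Theorem 2.1 also holds if estimates are required to be densities in the class.

## 4. Discussion

Inequality (4) explains why the partition need not depend on $f$. The cost of fitting a polynomial on a bin $J$ is at most $|J|^\ell$ times the mass of $D^\ell f$ in that bin, and (4) controls this mass when it is weighted by $x^\ell$. Bins whose length is proportional to their position therefore suit every member of the class. One can also view (4) as a consequence of the known representation of multiply monotone densities as mixtures of splines [12, 16], which the direct proof lets us bypass.

We have not optimized the constants, and those we obtain deteriorate quickly as $\ell$ grows. Our estimator also uses $k$ to select $m$. Data-driven trees remain of interest because their splitting rules need no such tuning, and our argument says nothing about the greedy tree-based estimator proposed in [11]. Devroye and Hamdan [9] analyze an estimator of that kind for continuous monotone densities.

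## Appendix A. Lower bounds

We use the following form of Assouad's lemma, and include the standard proof.

**Lemma A.1** (Assouad [2]; see also [10, 17]). *Let $f_\theta$, $\theta\in\{0,1\}^s$, belong to a class $\mathcal F$ of densities on $[k]$, and let $A_1,\dots,A_s\subseteq[k]$ be disjoint. Suppose that, for each $i$, whenever $\theta$ and $\theta'$ differ in the $i$-th bit only,*
$$\sum_{x\in A_i}|f_\theta(x)-f_{\theta'}(x)|\ge\gamma\qquad\text{and}\qquad\bigl\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\bigr\|_2^2\le\frac1{4n}.$$
*Then $\mathcal R_n(\mathcal F)\ge s\gamma/8$.*

*Proof.* For such a pair, let $q$ and $q'$ be the two joint densities of the sample. Then $\sum\sqrt{qq'}\ge(1-\frac1{8n})^n\ge\frac78$, so by the Cauchy–Schwarz inequality,
$$\|q-q'\|_1\le2\bigl\|\sqrt q-\sqrt{q'}\bigr\|_2\le1.$$
Equivalently, $\sum\min(q,q')\ge1/2$. For any estimate $\hat f_n$, the triangle inequality now gives
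$$\mathbf E_\theta\sum_{A_i}|\hat f_n-f_\theta|+\mathbf E_{\theta'}\sum_{A_i}|\hat f_n-f_{\theta'}|\ge\gamma\sum\min(q,q')\ge\gamma/2.$$
On average over $\theta$, each $A_i$ thus contributes at least $\gamma/4$ to $\mathbf E_\theta\|\hat f_n-f_\theta\|_1$. Sum over $i$ and divide by two. ∎

### A.1. Proof of the lower bound in Theorem 2.1

We first place a bump on each interval of Section 3.1, in such a way that the differences of $w$ dominate those of the bumps.

**Lemma A.2.** *There are densities $u_i$ on the integers, with $u_i$ supported in $I_i$, and a constant $K\ge1$ depending only on $\ell$, such that*
$$\sum_i|D^ju_i(x)|\le Km^jD^jw(x),\qquad\text{for all } x\ge1 \text{ and } 0\le j\le\ell. \tag{6}$$

*Proof.* Let $t=\lceil|I_i|/(\ell+1)\rceil$, and let $v$ be the uniform density on $\{0,\dots,t-1\}$. Let $u_i$ be the convolution of $\ell+1$ copies of $v$ (a discrete B-spline), shifted to start at the first point of $I_i$. It is supported in $I_i$ because $(\ell+1)(t-1)<|I_i|$.

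Applying $D^j$ replaces $j$ of the copies with $Dv$, and leaves at least one copy of $v$. Since $\|Dv\|_1=2/t$, $\|v\|_1=1$, and $\|v\|_\infty=1/t$,
$$\|D^ju_i\|_\infty\le2^j/t^{j+1}\lesssim|I_i|^{-j-1}.$$
If $D^ju_i(x)\ne0$, then $I_i$ contains some $y\in\{x,\dots,x+j\}$. This happens for at most $j+1$ indices $i$, and for each of them (2) gives $1/|I_i|\le2w(y)\le2w(x)$. Hence the left side of (6) is $\lesssim w(x)^{j+1}$. On the other hand, induction on $j$ gives the identity in
$$m^jD^jw(x)=\frac{j!\,m^{j+1}}{(m+x)(m+x+1)\cdots(m+x+j)}\gtrsim w(x)^{j+1},$$
and the inequality holds because each factor of the denominator is at most $(\ell+1)(m+x)$. ∎

Let $s=\lfloor r/2\rfloor\ge1$. By (3), $d\le2s+2\le4s$. Put
$$\delta=\frac1{8K}\min\Bigl\{m^{-\ell},\sqrt{d/n}\Bigr\}\le\frac18,$$
and for $\theta\in\{0,1\}^s$, define on $[k]$
$$f_\theta=(1-\delta)\,\frac wd+\frac\delta s\sum_{i=1}^su_{2i-\theta_i}.$$
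The bit $\theta_i$ decides which of the two intervals in $A_i=I_{2i-1}\cup I_{2i}\subseteq[k]$ receives a bump. Each $f_\theta$ is a mixture of densities on $[k]$, and so is itself a density. It belongs to $\mathcal F_{k,\ell}$, since for $0\le j\le\ell$, (6) gives
$$D^jf_\theta\ge\Bigl(\frac1{2d}-\frac{4\delta}{d}Km^\ell\Bigr)D^jw\ge0.$$

Suppose that $\theta$ and $\theta'$ differ in the $i$-th bit only. Then
$$|f_\theta-f_{\theta'}|=\frac\delta s\,(u_{2i-1}+u_{2i}),$$
whose sum over $A_i$ is $\gamma=2\delta/s$. Both $f_\theta$ and $f_{\theta'}$ are at least $w/(2d)$, while $u_{2i-1}+u_{2i}\le Kw$ by (6) with $j=0$. Therefore,
$$\bigl\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\bigr\|_2^2
=\sum_{A_i}\frac{(f_\theta-f_{\theta'})^2}{(\sqrt{f_\theta}+\sqrt{f_{\theta'}})^2}
\le\frac{\delta^2}{s^2}\sum_{A_i}\frac{(u_{2i-1}+u_{2i})^2}{2w/d}
\le\frac{Kd\,\delta^2}{s^2}\le\frac{16K\delta^2}{d}\le\frac1{4n}.$$
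Lemma A.1 yields $\mathcal R_n(\mathcal F_{k,\ell})\ge\delta/4$, which is the lower bound in (1).

Finally, choose $m$ as in Lemma 3.1. Then $m^{-\ell}=3^{-\ell}\rho$ and $\sqrt{d/n}\gtrsim\rho$ in all three ranges, so $\mathcal R_n(\mathcal F_{k,\ell})\gtrsim\rho$. ∎
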